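# Multi-task ridge bandits pay the square of the burn-in cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shared low-dimensional representation can greatly reduce the regret of a sequence of bandit tasks. Sharp guarantees of this kind concern linear rewards, where even a random action is informative. We study *ridge* rewards $\sigma(\langle\beta,x\rangle)$ on the unit ball of $\mathbb R^d$. The increasing link $\sigma$ is unknown, changes between tasks, and may be flat to order $p\ge2$ at the origin. One such task has a burn-in period of about $d^p$ rounds. We consider $T$ tasks that each end after $N\ll d^p$ rounds, with index vectors spread over an unknown $r$-dimensional subspace. For $r\geq 3$ we show that the minimax regret, up to powers of $\log d$, is
$$\min\Big\{TN,\ \frac{r^2d^{2p}}{N}+Tr^p+Tr\sqrt N+d\sqrt{rTN}\Big\}.$$
Thus tasks that are individually unlearnable can be learned together, and the number of tasks needed is $r^2(d^p/N)^2$. Our polynomial-time algorithm multiplies two independent correlations from the same task, a mechanism that Oko, Song, Suzuki and Wu identified in transformer pretraining. The lower bound holds for every adaptive policy, even when the link is known.

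## 1 Introduction

A learner that faces many related decision problems can reuse the features they share. The standard model is a collection of $T$ linear bandits with horizon $N$, whose parameters lie in an unknown $r$-dimensional subspace of $\mathbb R^d$ [YHLD21]. On the unit ball, treating the tasks separately costs $Td\sqrt N$ in regret. A series of works has reduced this toward the lower bound $Tr\sqrt N+d\sqrt{rTN}$ [HCJ+21, YLLD22, QMO+22, DWZ24, DWZ26]. The extension to nonlinear rewards was already proposed in [YHLD21].

Nonlinear rewards raise two difficulties that the linear theory does not address.

- A nonlinear bandit has a *burn-in* period. If the reward is $\langle\beta,x\rangle^p$, a random action has mean reward of order $d^{-p/2}$, and about $d^p$ rounds are needed to find a useful action [HHK+21, RHJR24]. A shorter task ends before the learner has any estimate worth transferring.

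  > *Can a shared representation be learned from tasks that all end during their burn-in period?*

- Different tasks cannot simply be pooled. When the link is odd and the index vectors are symmetrically distributed, the reward of every action averages to zero across tasks.

  > *What is the exact price of splitting the burn-in among many tasks?*

### 1.1 Our Contributions

#### 1.1.1 Reward Class: Ridge Functions with Flat Links

In round $i$ of task $t$, the learner chooses $x_{t,i}$ in the unit ball and observes
$$y_{t,i}=\sigma_t(\langle\beta_t,x_{t,i}\rangle)+\varsigma_{t,i},\qquad \varsigma_{t,i}\overset{\rm iid}{\sim}\mathcal N(0,1).\tag{1.1}$$
The unit vectors $\beta_t$ lie in an unknown $r$-dimensional subspace $S$. The links are unknown, and their slope may be as small as $|z|^{p-1}$.

Our starting point is the analysis of in-context learning by Oko, Song, Suzuki and Wu [OSSW24], who study single-index tasks with a shared subspace under passive Gaussian sampling. They observe that the pretraining gradient of a transformer is a *product of two correlations computed from independent examples of one task*. The unknown link coefficient therefore appears squared, survives averaging over tasks, and moves the features toward $S$. We turn this product into an exploration strategy and prove that it is optimal.

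#### 1.1.2 Main Result: The Minimax Regret of Short Tasks

**Theorem (Informal).** *Suppose that $N\le d^p/\mathrm{polylog}(d)$, that $r\geq3$, and that the index vectors are spread over $S$. Up to powers of $\log d$, the minimax regret is*
$$\mathfrak R:=\min\Big\{TN,\ \underbrace{\frac{r^2d^{2p}}{N}}_{\text{shared burn-in}}+\underbrace{T\big(r^p+r\sqrt N\big)}_{\text{regret with }S\text{ known}}+\underbrace{d\sqrt{rTN}}_{\text{refining }S}\Big\},\tag{1.2}$$
*and it is attained in polynomial time.*

We know of no earlier bound for this problem that improves on the trivial $O(TN)$. Three consequences are worth noting.

- The flatness of the link interacts with the ambient dimension only through a one-time cost. Afterwards, the burn-in of each task drops from $d^p$ to $r^p$.
- The governing resource is $TN^2$, rather than the total number of rounds $TN$. Halving the task length quadruples the number of tasks needed.
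- Variety among the tasks is expensive during the burn-in. Identical tasks would form a single bandit with burn-in $d^p$. Tasks spread over $S$ cost a further factor $r^2d^p/N$.

### 1.2 Related Works

**Representation learning in bandits.** The linear model and its lower bound are due to [YHLD21]. Upper bounds were improved for concurrent tasks in [HCJ+21, YLLD22] and for diverse sequential tasks in [QMO+22]. The diversity assumption was removed in [DWZ24], and [DWZ26] gives efficient algorithms that match the lower bound when the tasks are numerous. All of these results use linearity of the reward. General representations with linear heads are treated in [LZDH22], where every task pays for the eluder dimension of the whole class.

**Nonlinear ridge bandits.** Bandit phase retrieval was analyzed in [LH21], and polynomial rewards in [HHK+21], partly through noisy power iterations. The closest work is [RHJR24]. It separates the burn-in from the learning phase and obtains single-task regret $\tilde\Theta(\min\{N,d^p+d\sqrt N\})$ for power links. We borrow its strategy of growing the correlation gradually through random directions.

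**Techniques.** Products of within-task estimates were used for linear meta-learning in [KSS+20]. Our gradient estimator is the one from [FKM05], and the final explore-then-commit step follows [RT10]. Sample sizes that grow as a higher power of the noise level are familiar from estimation under group symmetry [BNR20]. Our lower bounds use the control of mutual information by Fisher information [ALPC19] and the integration by parts behind the van Trees inequality [GL95]. The main new estimate is Lemma 8, which bounds the Fisher information of an entire adaptively played task.

## 2 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $L=\log d$. For a subspace $V$, let $P_V$ be the orthogonal projection onto it, and $\mathbb S(V)$ and $\mathbb B(V)$ its unit sphere and ball. A *random subspace* is always uniformly distributed. Constants, including those in $\lesssim$, depend only on $p$ and on $\kappa$ below. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. We assume that $d$ exceeds a constant.

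### 2.1 Task Generating Process

Tasks arrive one after another and last $N$ rounds each. The learner may use all past observations. Its regret is
$$\mathcal R=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big[\sigma_t(1)-\sigma_t(\langle\beta_t,x_{t,i}\rangle)\big].$$

**Assumption 1.** Fix a real $p\ge2$ and $\kappa\in(0,1/4]$. The pairs $(\beta_t,\sigma_t)$ are i.i.d., independent of the noise, and satisfy the following.

1. **Index vectors.** We have $\beta_t\in\mathbb S(S)$ with $\dim S=r$. For every $v\in\mathbb S(S)$,
$$\mathbb P\big(|\langle\beta_t,v\rangle|\ge\kappa/\sqrt r\big)\ge3/4.$$
2. **Links.** Each $\sigma_t:[-1,1]\to[-1,1]$ is continuously differentiable, and $\kappa|z|^{p-1}\le\sigma_t'(z)\le1$.

The learner knows $d,r,p,\kappa,T,N$. It knows neither $S$ nor the law of the tasks.

**Remark 1.**

- The first condition is a small-ball form of task diversity. It holds for the uniform law on $\mathbb S(S)$ with $r\ge3$, whose one-dimensional marginals have density at most $\sqrt{r/2\pi}$. With a smaller $\kappa$, it holds for $g/\|g\|$ whenever $g$ is isotropic on $S$ with bounded marginal densities.
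- The basic example of a link is $\sigma_\star(z)=\mathrm{sign}(z)|z|^p/p$. Links need not be odd or polynomial, and they may depend on $\beta_t$.

### 2.2 Learner: Products of Anchored Correlations

We use three subroutines. For a large constant $C$, set
$$k_\ell=\min\{d,\lceil C(\ell+L)\rceil\},\qquad n=\lfloor N/4\rfloor,$$
and let $n_0$ be a sufficiently large constant times $L^{p+2}r^p$, rounded up. An *anchor* is a distribution $\mathcal A$ on the unit ball. Its purpose is to move the actions away from the flat part of the link. We identify a vector with the point mass at it.

**Probe$(V,\mathcal A,V',n')$.** For $i\le n'$, independently draw $a_i\sim\mathcal A$, $v_i\sim\mathrm{Unif}(\mathbb S(V))$ and $b_i\sim\mathrm{Unif}(\mathbb B(V'))$. Play $(a_i+v_i+b_i)/3$ and observe $y_i$. Return $\frac{3\dim V}{n'}\sum_iy_iv_i$.

**Climb$(X)$.** Let $q=\dim X$. Draw random subspaces $F_0,F_1,\dots$ of $X$ with dimensions $q_j=\min\{q,2^jk_1\}$, stopping once $q_j=q$. Start with $\mathcal A=\mathrm{Unif}(\mathbb S(F_0))$. For each $j$ in turn, replace $\mathcal A$ by the unit vector along Probe$(F_j,\mathcal A,\{0\},n_0)$. Return the last vector. This takes at most $N_0=O(Ln_0)=\tilde O(r^p)$ rounds of the current task.

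**Update$(X,E,K)$.** Take $K$ fresh tasks. In task $t$, obtain an anchor $\mathcal A_t$ by a specified rule and compute
$$g_t=\mathrm{Probe}(E,\mathcal A_t,X,n),\qquad w_t=\mathrm{Probe}(X,\mathcal A_t,E,n).$$
Play $0$ in the remaining rounds. Return the range of $\sum_tg_tw_t^\top$, a subspace of $E$ with dimension at most $\dim X$.

### 2.3 Pretraining: Doubling the Search Space and the Rank

Each doubling sequence below is capped at its last value. If $N<2N_0$ the learner plays arbitrarily, since then $TN=\tilde O(Tr^p)$.

> **Algorithm 1.** *Input:* batch sizes $K_1,K_2$.
>
> **Stage I: shared burn-in.** For $\ell=1,2,4,\dots,r$:
> 1. Let $X$ be a random $k_\ell$-dimensional subspace of $\mathbb R^d$.
> 2. For $m=k_r,2k_r,4k_r,\dots,d$, draw a random $m$-dimensional subspace $E$ and set $X\leftarrow\mathrm{Update}(X,E,K_1)$. The anchor is $\mathrm{Unif}(\mathbb S(X))$ if $\ell=1$, and Climb$(Y)$ otherwise.
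> 3. Set $Y\leftarrow X$.
>
> **Stage II: refinement.** Set $Y\leftarrow\mathrm{Update}(Y,\mathbb R^d,K_2)$, with anchor Climb$(Y)$.
>
> **Stage III: low-dimensional play.** In every remaining task, compute $a=\mathrm{Climb}(Y)$ and $g=\mathrm{Probe}(Y,a,\{0\},\lceil k_r\sqrt N\rceil)$. Play $g/\|g\|$ until the task ends.

A procedure is interrupted if the rounds or the tasks run out.

## 3 Short Tasks Share One Burn-in

### 3.1 Main Theorems

**Theorem 1 (Upper bound).** *Suppose that Assumption 1 holds, $1\le r\le d$ and $N\le d^p$. For a large constant $C$, let*
$$\varepsilon^2=\min\Big\{\tfrac1{64},\max\Big\{d\sqrt{\tfrac r{TN}},\tfrac1N\Big\}\Big\},\quad K_1=\Big\lceil L^C\frac{r^2d^{2p}}{N^2}\Big\rceil,\quad K_2=\Big\lceil L^C\Big(r+\frac{rd^2}{\varepsilon^2N}\Big)\Big\rceil.$$
*For every $T$, Algorithm 1 runs in time $\mathrm{poly}(d,T,N)$ and has regret $\mathcal R=\tilde O(\mathfrak R)$.*

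**Theorem 2 (Lower bound).** *Suppose that $3\le r\le d$ and $N\le d^p/(CL)^{2p}$ for a large constant $C$. For every $T$ and every policy, there is an $r$-dimensional subspace $S$ such that, when $\beta_t\sim\mathrm{Unif}(\mathbb S(S))$ and $\sigma_t=\sigma_\star$,*
$$\mathcal R\gtrsim L^{-4p}\,\mathfrak R.$$

**Remark 2.**

- Suppose that $r^p\ll N\ll d^p$, with polylogarithmic margins. Then regret $o(TN)$ becomes possible at $T=\tilde\Theta(r^2d^{2p}/N^2)$. For example, cubic rewards with $N=d$ require $\tilde\Theta(r^2d^4)$ tasks.
- Theorem 2 places no limit on computation and uses one known link. Efficiency and ignorance of the links therefore cost at most logarithmic factors.

**Comparison against existing methods.** Running the single-task algorithms of [HHK+21, RHJR24] separately gives only the trivial bound $O(TN)$ when $N\le d^p$. Pooling the tasks into one bandit yields an identically zero mean reward on the instance of Theorem 2. Generalized linear analyses divide by the minimum slope of the link, which is zero here. Theorem 2 also shows that the linear rate $Tr\sqrt N+d\sqrt{rTN}$ does not extend to this class, even after adding the single-task burn-in $d^p$.

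### 3.2 Proof Sketch

#### 3.2.1 One Update Removes the Unknown Link

The two probes in Update smooth the reward with the same distribution. Their means are therefore $c_tP_E\beta_t$ and $c_tP_X\beta_t$, with the same unknown slope $c_t$. Their product has mean $c_t^2P_E\beta_t\beta_t^\top P_X$. These terms do not cancel, and their sum has range inside $P_ES$ whatever the links are.

#### 3.2.2 Better Features Give Larger Slopes

A unit vector in $P_ES$ has squared projection about $m/d$ on $S$. Used as an anchor, it gives a slope of about $(m/rd)^{(p-1)/2}$. When $m$ doubles, the gain in slope offsets the larger search space. The first step, with $m\approx r$, thus determines the cost of $r^2d^{2p}/N^2$ tasks. Once one direction of $S$ is known, the others are no more expensive to find. Appendix B gives the details.

#### 3.2.3 A Short Task Reveals Little About the Subspace

Let $s\approx N/d^p$. A single task has probability bounded away from zero of making real progress only when $s$ is not small. We show that a task with small $s$ gives only $O(s^2/r)$ nats about $S$. The square comes from the symmetry $\beta\mapsto-\beta$. The factor $1/r$ comes from not knowing which direction of $S$ was drawn. Finding an action unusually well aligned with $S$ takes about $r$ nats, so $r^2/s^2$ tasks are needed. Appendix C gives the details.

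## 4 Conclusion and Future Direction

We determined, up to logarithmic factors, the minimax regret of multi-task ridge bandits whose tasks are too short to be learned alone. Products of two within-task correlations attain it, and the shared burn-in is quadratic in the single-task burn-in. Some cases remain outside our results.

- We do not characterize $N\gtrsim d^p$, where a task can be solved from scratch.
- The upper bound needs the small-ball condition. The lower bound also applies to the larger class of arbitrary task sequences, but its dependence on $r$ may not be optimal there.
- The algorithm uses the whole unit ball and knows $r$ and $p$. General action sets and adaptation to these parameters are open.

## Appendix A Preliminaries

An event holds *with high probability* (w.h.p.) if it fails with probability at most $d^{-C'}$, where $C'$ can be made as large as desired by enlarging the other constants. Stages I and II last $\mathrm{poly}(d)$ rounds, because $N\le d^p$ and $\varepsilon^{-2}\le\max\{64,N\}$. We may therefore take union bounds over all events in these stages.

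A vector $\xi$ is *$\nu^2$-sub-Gaussian* if $\mathbb Ee^{\langle e,\xi\rangle}\le e^{\nu^2\|e\|^2/2}$ for all $e$. We use four standard facts. The first two follow from concentration and a net argument [Ver18, Chapters 4–5].

**(F1) Random projections.** Let $V$ be a fixed $\ell$-dimensional subspace of a space of dimension $q\le d$. Let $E$ be a random subspace of dimension $m\ge\min\{q,k_\ell\}$. Then w.h.p., for all $v\in V$,
$$\tfrac12\sqrt{m/q}\,\|v\|\le\|P_Ev\|\le2\sqrt{m/q}\,\|v\|.$$
By the singular value decomposition, this implies $\|P_Vg\|\ge\frac12\sqrt{m/q}\|g\|$ for $g\in P_EV$, and $\|P_Ve\|\le2\sqrt{m/q}\|e\|$ for $e\in E$.

**(F2) Noise matrices.** Let $\Xi$ have independent $\nu^2$-sub-Gaussian columns. Let $P,Q$ be fixed orthogonal projections of ranks $a,b$. Then w.h.p. $\|P\Xi Q\|\lesssim\nu\sqrt{a+b+L}$.

**(F3) Matrix Chernoff [Tro12].** Let $0\preceq M_t\preceq I_r$ be independent, with $\sum_t\mathbb EM_t\succeq\mu I_r$. Then $\sum_tM_t\succeq\frac\mu2I_r$ with probability at least $1-re^{-\mu/8}$.

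**(F4) Log-Sobolev inequality [Mec19, Chapter 5].** For Haar measure on $SO(d)$, $d\ge3$, and a positive $C^1$ function $\Lambda$,
$$\int\Lambda\log\frac{\Lambda}{\int\Lambda}\lesssim\frac1d\int\frac{\|\nabla\Lambda\|_F^2}{\Lambda}.$$
The Euclidean gradient of any extension may be used, since its norm dominates that of the intrinsic gradient.

## Appendix B Proofs for the Upper Bound

### B.1 Probing and Climbing within a Task

W.h.p., all noise values in the probes under consideration are $O(\sqrt L)$. We condition on such values when analyzing a probe.

**Lemma 3.** *Fix a task $(\beta,\sigma)$ and an anchor $\mathcal A$. The output of* Probe$(V,\mathcal A,V',n')$ *equals $cP_V\beta+\xi$, where $\xi\in V$ is $O(L\dim V/n')$-sub-Gaussian and*
$$c=\mathbb E\,\sigma'\big(\langle\beta,a+b+b'\rangle/3\big)\gtrsim\big(\mathbb E|\langle\beta,a\rangle|\big)^{p-1}.$$
*Here $a\sim\mathcal A$, $b\sim\mathrm{Unif}(\mathbb B(V))$ and $b'\sim\mathrm{Unif}(\mathbb B(V'))$ are independent. In particular, $c$ is symmetric in $V$ and $V'$.*

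*Proof.* Let $q=\dim V$ and $v\sim\mathrm{Unif}(\mathbb S(V))$. The divergence theorem gives $q\,\mathbb E[f(v)v]=\mathbb E[P_V\nabla f(b)]$. Applying it to $f(\cdot)=\sigma(\langle\beta,a+b'+\cdot\rangle/3)$ gives the mean. A fixed noise value contributes nothing, because $\mathbb Ev=0$.

The rewards are $O(\sqrt L)$ and $v$ is $(1/q)$-sub-Gaussian. Each centered summand $3q\,y_iv_i$ is therefore $O(Lq)$-sub-Gaussian, and the summands are independent.

The bound on $c$ follows from $\sigma'(z)\ge\kappa|z|^{p-1}$ and Jensen's inequality, since $p-1\ge1$ and $b,b'$ have mean zero. ∎

**Lemma 4.** *If $\|P_X\beta\|^2\gtrsim\dim X/(rL)$, then w.h.p.* Climb$(X)$ *returns a unit vector $x$ with $\langle\beta,x\rangle\ge\frac12\|P_X\beta\|$.*

*Proof.* Put $\omega^2=\|P_X\beta\|^2/\dim X$, so that $n_0\ge CL^2\omega^{-2p}$ for a large constant $C$. By (F1), $\|P_{F_j}\beta\|^2\ge q_j\omega^2/4$ for all $j$.

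Write the $j$-th probe as $c_jP_{F_j}\beta+\xi_j$. We show by induction that $\|\xi_j\|\le\frac12c_j\|P_{F_j}\beta\|$. This implies that its direction $x_j$ satisfies $\langle\beta,x_j\rangle\ge\frac12\|P_{F_j}\beta\|$. By Lemma 3 and (F2), $\|\xi_j\|^2\lesssim Lq_j(q_j+L)/n_0$.

For $j=0$, we have $\mathbb E|\langle\beta,a\rangle|\gtrsim\|P_{F_0}\beta\|/\sqrt{q_0}\gtrsim\omega$. The squared signal is thus $\gtrsim q_0\omega^{2p}$, while $\|\xi_0\|^2\lesssim L^2q_0/n_0$.

For $j\ge1$, the anchor has correlation $\gtrsim\omega\sqrt{q_j}$ with $\beta$. The squared signal is thus $\gtrsim q_j^p\omega^{2p}\ge q_j^2\omega^{2p}$, while $\|\xi_j\|^2\lesssim Lq_j^2/n_0$.

The choice of $n_0$ closes the induction in both cases. The last $F_j$ equals $X$. ∎

### B.2 Analysis of One Update

Call a subspace $X$ *$(\ell,\alpha)$-aligned* if it contains an $\ell$-dimensional subspace $X'$ such that $\|P_Sz\|^2\ge\alpha$ for every unit $z\in X'$.

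In a call to Update, let $c_t$ be the common slope of the two probes in task $t$. Let $\Theta\in\mathbb R^{d\times K}$ have columns $c_t\beta_t$.

**Lemma 5.** *Suppose that $X$ is $(\ell,\alpha)$-aligned and that $E$ satisfies the conclusion of (F1) for $V=S$. Suppose that $\max\{L,\dim X\}\le k\le m=\dim E$ and $\alpha\gtrsim m/(dL)$. Condition on tasks and anchors for which $\Theta\Theta^\top\succeq Kh\,P_S$. If $\epsilon\le1/8$ and*
$$K\ge CL^3\Big(r+\frac{md}{\epsilon^2nh}+\frac{kd^2}{\epsilon^2n^2h^2}\Big),\tag{B.1}$$
*then w.h.p. $X^+=\mathrm{Update}(X,E,K)$ is $(\ell,\frac m{25d})$-aligned. If moreover $\ell=r$ and $m=d$, then $\mathrm{dist}(\beta,X^+)\le2\epsilon$ for every $\beta\in\mathbb S(S)$.*

*Proof.* By Lemma 3, the matrices with columns $g_t$ and $w_t$ are
$$G=P_E\Theta+\Xi,\qquad W=P_X\Theta+Z.$$
All columns of $\Xi$ and $Z$ are conditionally independent. Their sub-Gaussian parameters are $O(Lm/n)$ and $O(Lk/n)$, respectively.

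Let $X'$ witness the alignment. Let $Q_1$ and $Q_2$ project onto $W^\top X'$ and $\Theta^\top X'$. Both have rank at most $\ell$, the first is independent of $\Xi$, and the second is fixed. By (F2), w.h.p.
$$\|\Xi Q_1\|\lesssim m\sqrt{L/n},\qquad\|P_{X'}ZQ_2\|\lesssim k\sqrt{L/n},\qquad\|P_{X'}Z\|\lesssim\sqrt{kKL/n}.\tag{B.2}$$

Fix any unit $z\in X'$ and put
$$\phi=W^\top z=\Theta^\top z+Z^\top z,\qquad A=\|\Theta^\top z\|\ge\sqrt{Kh}\,\|P_Sz\|\ge\sqrt{Kh\alpha}.$$
The middle term of (B.1), together with $\alpha\gtrsim m/(dL)$ and $k\le m$, makes $A^2$ at least a large multiple of $k^2L/n$. The second bound in (B.2) then gives
$$\langle z,\Theta\phi\rangle=A^2+\langle\Theta^\top z,Z^\top z\rangle\ge A^2/2.$$
Since $\Theta\phi\in S$, we get $\|\Theta\phi\|\ge A^2/(2\|P_Sz\|)\ge A\sqrt{Kh}/2$. The third bound in (B.2) gives $\|\phi\|\le A+O(\sqrt{kKL/n})$. Therefore
$$\frac{\|\phi\|^2}{\|\Theta\phi\|^2}\lesssim\frac1{Kh}\Big(1+\frac{kL}{nh\alpha}\Big).$$

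Now write $GW^\top z=g+e$, with $g=P_E\Theta\phi\in P_ES$ and $e=\Xi\phi\in E$. By (F1), the first bound in (B.2), and (B.1),
$$\frac{\|e\|^2}{\|g\|^2}\le C''\frac{m^2L}{n}\cdot\frac dm\cdot\frac1{Kh}\Big(1+\frac{kL}{nh\alpha}\Big)\le\epsilon^2.$$
As $g\ne0$, the map $GW^\top$ is injective on $X'$. Its image $X''$ is an $\ell$-dimensional subspace of $X^+$. By (F1) again,
$$\|P_S(g+e)\|\ge\big(\tfrac12-2\epsilon\big)\sqrt{m/d}\,\|g\|\ge\tfrac15\sqrt{m/d}\,\|g+e\|.$$
This proves the alignment.

If $m=d$, then $g\in S$, so every unit vector of $X''$ is within $\epsilon/(1-\epsilon)\le2\epsilon$ of $S$. If also $\ell=r$, then $X''$ and $S$ have equal dimension. The last claim follows from the symmetry of principal angles. ∎

The next lemma supplies $h$.

**Lemma 6.** *Call a task good if $\beta_t$ lies in a fixed set of probability at least $1/2$. Suppose that $K\ge CrL$ and that w.h.p. $c_t\ge\gamma$ on all good tasks. Then w.h.p. $\Theta\Theta^\top\succeq Kh\,P_S$ with $h=\kappa^2\gamma^2/(8r)$.*

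*Proof.* Fix $v\in\mathbb S(S)$. With probability at least $1/4$, a task is good and has $|\langle\beta_t,v\rangle|\ge\kappa/\sqrt r$. Hence $\mathbb E[\mathbb 1_{\rm good}\beta_t\beta_t^\top]\succeq\frac{\kappa^2}{4r}P_S$. Apply (F3) on $S$. ∎

### B.3 Proof of Theorem 1

We may assume that $N\ge2N_0$. Then Climb and the two probes fit in one task, and $n\asymp N$.

**Stage I.** We show that w.h.p. the pass for $\ell$ ends with an $(\ell,1/25)$-aligned subspace.

First, its initial subspace $X$ is w.h.p. $(\ell,r/4d)$-aligned. If $r\le k_\ell$, take an $\ell$-dimensional $V\subseteq S$, set $X'=P_XV$, and apply (F1). If $r>k_\ell$, let $X'$ be a random $\ell$-dimensional subspace of $X$. By rotation invariance we may regard $X'$ as fixed and $S$ as random, and (F1) applies again.

We then apply Lemma 5 repeatedly, with $\epsilon=1/8$ and $k=k_\ell$. The condition $\alpha\gtrsim m/(dL)$ holds at the first step because $k_r\lesssim rL$. It holds at later steps because $m$ at most doubles. It remains to verify (B.1). We use throughout that $r\le m\le d$, $p\ge2$ and $d^p/n\ge1$.

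*The pass $\ell=1$.* Let $z\in X$ be a unit vector with $\|P_Sz\|^2\ge\alpha$. Call a task good if $|\langle\beta_t,z\rangle|\ge\kappa\sqrt{\alpha/r}$, which has probability at least $3/4$. On a good task the anchor satisfies $\mathbb E|\langle\beta_t,a\rangle|\gtrsim\sqrt{\alpha/(rk_1)}$. Lemmas 3 and 6 give
$$h=\tilde\Omega\Big(\frac1r\Big(\frac m{rd}\Big)^{p-1}\Big).$$
Consequently
$$\frac{md}{nh}=\tilde O\Big(\frac{r^2d^p}{n}\Big(\frac rm\Big)^{p-2}\Big),\qquad\frac{k_1d^2}{n^2h^2}=\tilde O\Big(\frac{r^2d^{2p}}{n^2}\Big(\frac rm\Big)^{2p-2}\Big).$$
Both are $\tilde O(r^2d^{2p}/N^2)$, so $K_1$ satisfies (B.1).

*The passes $\ell>1$.* The previous output $Y$ is $(\ell',1/25)$-aligned, with $\ell'\ge\ell/2$ and $\dim Y\lesssim\ell'L$. By the singular value decomposition, there are orthonormal $v_1,\dots,v_{\ell'}\in S$ with
$$\|P_Y\beta\|^2\ge\tfrac1{25}\sum_j\langle\beta,v_j\rangle^2\quad\text{for all }\beta\in S.\tag{B.3}$$
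The number of $j$ with $|\langle\beta_t,v_j\rangle|<\kappa/\sqrt r$ has mean at most $\ell'/4$. Call a task good if this number is at most $\ell'/2$. By Markov's inequality, this has probability at least $1/2$.

On a good task, $\|P_Y\beta_t\|^2\gtrsim\ell'/r$, so Lemma 4 applies. Lemmas 3 and 6 then give $h\gtrsim\ell^{p-1}/r^p$. Hence
$$\frac{md}{nh}\lesssim\frac{r^pd^2}{n}\le\frac{r^2d^p}{n},\qquad\frac{k_\ell d^2}{n^2h^2}\lesssim\frac{L\,r^{2p}d^2}{\ell^{2p-3}n^2}\le\frac{L\,r^2d^{2p}}{n^2}.$$
Again $K_1$ satisfies (B.1).

Stage I makes $O(L^2)$ calls to Update, and each round costs at most $2$. Its regret is $\tilde O(r^2d^{2p}/N)$.

**Stage II.** Now (B.3) holds with $\ell'=r$, so $\|P_Y\beta_t\|\ge1/5$ in every task. Lemmas 3, 4 and 6 give $h\gtrsim1/r$. Since $n\gtrsim N_0\gtrsim k_rr$, the batch size $K_2$ satisfies (B.1) with $m=d$ and $\epsilon=\varepsilon$. Thus w.h.p. the new $Y$ satisfies
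$$\mathrm{dist}(\beta,Y)\le2\varepsilon\quad\text{for all }\beta\in\mathbb S(S).\tag{B.4}$$
This stage costs
$$\tilde O(rN+rd^2/\varepsilon^2)=\tilde O\big(rN+rd^2+d\sqrt{rTN}\big).$$
Each of the first two terms is at most $rd^p\le r^2d^{2p}/N$.

**Stage III.** Assume (B.4) and consider one task. Exploration costs $\tilde O(r^p+r\sqrt N)$. By Lemmas 3 and 4 and (F2), w.h.p. the probe returns $g=cP_Y\beta+\xi$ with $c\gtrsim1$ and $\|\xi\|^2=\tilde O(r/\sqrt N)$. Since $\sigma'\le1$, each later round has regret at most
$$1-\Big\langle\beta,\frac g{\|g\|}\Big\rangle=\frac12\Big\|\frac g{\|g\|}-\beta\Big\|^2\le2\Big\|\frac gc-\beta\Big\|^2=\tilde O\Big(\varepsilon^2+\frac r{\sqrt N}\Big).$$

For each task, the probability that (B.4) or one of its own high-probability events fails is at most $d^{-p}\le1/N$. Failures therefore add at most $2$ to its expected regret. As $TN\varepsilon^2\le d\sqrt{rTN}+T$, Stage III costs $\tilde O(Tr^p+Tr\sqrt N+d\sqrt{rTN})$.

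Adding the three stages and using $\mathcal R\le2TN$ proves the regret bound. The algorithm only samples from spheres and balls and performs linear algebra in dimension $d$, so its running time is polynomial. ∎

## Appendix C Proofs for the Lower Bound

Write $\beta_t=Bu_t$, where the columns of $B\in\mathbb R^{d\times r}$ are an orthonormal basis of $S$, and the $u_t$ are i.i.d. uniform unit vectors in $\mathbb R^r$. We bound the regret averaged over a prior on $B$, so we may assume that the policy is deterministic. Let $\mathbb P_0$ be the law under which all rewards are i.i.d. $\mathcal N(0,1)$ and independent of the parameters.

### C.1 A Truncated Link

For $\tau\le1/2$, let $\sigma_\tau$ be the odd $C^1$ function with
$$\sigma_\tau'(z)=\big(\min\{|z|,(2\tau-|z|)_+\}\big)^{p-1}.$$
It equals $\sigma_\star$ on $[-\tau,\tau]$. It also satisfies $|\sigma_\tau|\le\tau^p$ and $0\le\sigma_\tau'\le\tau^{p-1}$ everywhere.

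Call a round *idle* if $|\langle\beta_t,x_{t,i}\rangle|\le\tau$. An idle round has regret $\gtrsim1$ under $\sigma_\star$. The event that an initial segment of rounds is entirely idle has the same probability under $\sigma_\star$ and $\sigma_\tau$, because the two joint densities agree on it.

**Lemma 7.** *Fix $B$, the past tasks and $\alpha>0$. Suppose that the current task has link $\sigma_\tau$ and that $N'\tau^{2p}\le1$. Then*
$$\mathbb P\big(\exists i\le N':\ \|B^\top x_i\|^2\le\alpha\text{ and }|\langle Bu,x_i\rangle|>\tau\big)\le\big(2eN'e^{-r\tau^2/(2\alpha)}\big)^{1/2}.$$

*Proof.* Under $\mathbb P_0$, the actions are independent of $u$. The bound $\mathbb P(|\langle u,w\rangle|>z\|w\|)\le2e^{-rz^2/2}$ shows that the event has $\mathbb P_0$-probability at most $2N'e^{-r\tau^2/(2\alpha)}$.

Let $f_i=\sigma_\tau(\langle Bu,x_i\rangle)$. The likelihood ratio $\exp\sum_i(y_if_i-f_i^2/2)$ has second moment at most $e^{N'\tau^{2p}}\le e$ under $\mathbb P_0$, by conditioning on one round at a time. Apply Cauchy–Schwarz. ∎

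### C.2 Fisher Information of One Task

Fix the past tasks. After integrating out $u$, the rewards of task $t$ have density
$$\Lambda_t(B)=\mathbb E_u\exp\sum_{i=1}^N\big(y_if_i-f_i^2/2\big),\qquad f_i=\sigma_\tau(\langle Bu,x_i\rangle),$$
with respect to $\mathbb P_0$. The actions are functions of the observed rewards only. This formula defines a density for every $B\in\mathbb R^{d\times r}$.

**Lemma 8.** *If $s:=N\tau^{2p}\le1$, then for every $B$ and every past,*
$$\mathbb E_0\frac{\|\nabla_B\Lambda_t\|_F^2}{\Lambda_t}\lesssim\frac{s^2}{r\tau^2}.$$

*Proof.* Put $f_i'=\sigma_\tau'(\langle Bu,x_i\rangle)$ and
$$H=\sum_iy_if_i,\qquad D=\sum_if_i^2\le s,\qquad A_1=\sum_iy_if_i'x_i,\qquad A_2=\sum_if_if_i'x_i.$$
For fixed data, $H$ and $A_2$ are odd in $u$, while $D$ and $A_1$ are even. Symmetrizing in $u$ gives
$$\Lambda_t=\mathbb E_u\big[e^{-D/2}\cosh H\big]\ge e^{-1/2}$$
and
$$\nabla_B\Lambda_t=\mathbb E_u\big[e^{H-D/2}(A_1-A_2)u^\top\big]=\mathbb E_u\big[e^{-D/2}(A_1\sinh H-A_2\cosh H)u^\top\big].$$
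The functions $\sqrt r\,u_1,\dots,\sqrt r\,u_r$ are orthonormal in $L^2(u)$. Applying Bessel's inequality to each row,
$$\|\nabla_B\Lambda_t\|_F^2\le\frac1r\,\mathbb E_u\|A_1\sinh H-A_2\cosh H\|^2.\tag{C.1}$$

Now fix $u$ and work under $\mathbb P_0$. The coefficients $f_i$ and $f_i'x_i$ are predictable, so $H$ is $s$-sub-Gaussian. Using $|\sinh H|\le|H|\cosh H$ and $s\le1$, we obtain
$$\mathbb E_0\sinh^4H\lesssim s^2,\qquad\mathbb E_0\cosh^2H\lesssim1.$$
For fixed vectors $a,w$ and $y\sim\mathcal N(0,1)$,
$$\mathbb E\|a+yw\|^4\le\|a\|^4+6\|a\|^2\|w\|^2+3\|w\|^4.$$
Induction over the rounds gives $\mathbb E_0\|A_1\|^4\le3(N\tau^{2p-2})^2=3s^2/\tau^4$. Also, $\|A_2\|\le N\tau^{2p-1}=s/\tau$.

By Cauchy–Schwarz, both $\mathbb E_0\|A_1\sinh H\|^2$ and $\mathbb E_0\|A_2\cosh H\|^2$ are $O(s^2/\tau^2)$. Substitute into (C.1) and use $\Lambda_t\ge e^{-1/2}$. ∎

### C.3 The Shared Burn-in

**Proposition 9.** *Under the assumptions of Theorem 2, let $B$ consist of the first $r$ columns of a Haar element of $SO(d)$. There is an integer $T_0\ge r^2$ with*
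$$T_0\gtrsim\frac{r^2d^{2p}}{N^2L^{4p}}$$
*such that, with probability at least $1/2$, every round of the first $\min\{T,T_0\}$ tasks has $|\langle\beta_t,x_{t,i}\rangle|\lesssim L/\sqrt d$.*

*Proof.* Set
$$\alpha=C_1rL/d,\qquad\tau^2=C_2L^2/d,\qquad s=N\tau^{2p},\qquad T_0=\lfloor c_0r^2/s^2\rfloor.$$
Here $c_0\le1$ is a small absolute constant, $C_1$ is large, and $C_2$ is large relative to $C_1$. If the constant in Theorem 2 is large enough, then $s^2\le c_0$. This gives both lower bounds on $T_0$. Also $s\ge d^{-p}$, so $T_0N\le d^{3p+2}$.

It suffices to show that the first $T_0$ tasks are entirely idle with probability at least $1/2$ under $\sigma_\tau$. If $T<T_0$, extend the policy arbitrarily.

*Information.* Given $B$, the data have density $\Lambda=\prod_{t\le T_0}\Lambda_t$. The scores $\nabla\log\Lambda_t$ are martingale differences, since $\mathbb E_0[\nabla\Lambda_t\mid\text{past}]=0$. Their second moments therefore add. By (F4) and Lemma 8, the mutual information $I$ between $B$ and the data satisfies
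$$I=\mathbb E_0\int\Lambda\log\frac\Lambda{\int\Lambda}\lesssim\frac1d\,\mathbb E\|\nabla\log\Lambda\|_F^2\lesssim\frac{T_0s^2}{dr\tau^2}\le\frac{T_0s^2}r.$$
Thus $I\le r$ when $c_0$ is small.

*No action aligns with the subspace.* Let $\mathcal E$ be the event that some action has $\|B^\top x_{t,i}\|^2>\alpha$. If $B$ were independent of the data, concentration on the sphere would bound the probability of $\mathcal E$ by
$$2T_0Ne^{-\Omega(C_1rL)}\le e^{-10r}.$$
The data processing inequality for relative entropy then gives
$$\mathbb P(\mathcal E)\le\frac{I+\log2}{10r}\le\frac15.$$

*No action aligns with its own task.* We have $r\tau^2/(2\alpha)=C_2L/(2C_1)$. By Lemma 7 and a union bound over tasks, the probability that $\mathcal E$ fails and some round is not idle is at most
$$T_0\big(2eNd^{-C_2/(2C_1)}\big)^{1/2}\le\frac15.$$
Hence all rounds are idle with probability at least $3/5$. ∎

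### C.4 The Cost of Local Estimation

One lemma gives both square-root terms.

**Lemma 10.** *Let $q\ge\max\{2,k\}$. Let $U\in\mathbb R^{k\times T}$ have fixed unit columns $u_t$, and let $B'$ consist of the first $k$ columns of a Haar element of $SO(q)$. Suppose that the tasks have link $\sigma_\star$ and index vectors*
$$\beta_t=\big(\sqrt{1-\epsilon^2}\,u_t,\ \epsilon B'u_t\big)\in\mathbb R^k\oplus\mathbb R^q\subseteq\mathbb R^d,\qquad\epsilon^2\le\min\Big\{1,\frac{q-1}{4\|U\|\sqrt N}\Big\}.$$
*Then every policy has expected regret $\gtrsim TN\epsilon^2$.*

*Proof.* Let $\bar x_{t,i}$ be the $\mathbb R^q$-component of the action, and set
$$Q=\mathbb E\sum_{t,i}\|\bar x_{t,i}\|^2,\qquad M=\sum_{t,i}\bar x_{t,i}u_t^\top.$$
We have $\sigma_\star(1)-\sigma_\star(z)\ge(1-z)/(2p)$ on $[-1,1]$, and $1-\langle\beta,x\rangle\ge\frac12\|x-\beta\|^2$ on the unit ball. Hence
$$4p\,\mathcal R\ge\mathbb E\sum_{t,i}\|\bar x_{t,i}-\epsilon B'u_t\|^2=Q+TN\epsilon^2-2\epsilon\,\mathbb E\langle M,B'\rangle.\tag{C.2}$$

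Let $J$ range over the orthonormal matrices $(e_ie_j^\top-e_je_i^\top)/\sqrt2$ with $i<j\leq q$. They satisfy $\sum_JJ^2=-\frac{q-1}2I$. Define $\partial_Jf(B')=\frac{\mathrm d}{\mathrm dz}f(e^{zJ}B')\big|_{z=0}$. Then $\sum_J(\partial_Jf)^2\le\|\nabla f\|_F^2$, and every linear $f$ satisfies $\sum_J\partial_J^2f=-\frac{q-1}2f$.

Let $\Lambda(B')$ be the likelihood of the data. For fixed data, apply the last identity to $f=\langle M,\cdot\rangle$ and integrate by parts under Haar measure. Averaging over the data gives
$$\mathbb E\langle M,B'\rangle=\frac2{q-1}\,\mathbb E\sum_J\partial_Jf\;\partial_J\log\Lambda\le\frac2{q-1}\sqrt{\mathbb E\|M\|_F^2\;\mathbb E\|\nabla\log\Lambda\|_F^2}.$$

For the first factor,
$$\mathbb E\|M\|_F^2\le\|U\|^2\,\mathbb E\sum_t\Big\|\sum_i\bar x_{t,i}\Big\|^2\le\|U\|^2NQ.$$
For the second, $\nabla\log\Lambda=\epsilon\sum_{t,i}\varsigma_{t,i}\,\sigma_\star'(\langle\beta_t,x_{t,i}\rangle)\,\bar x_{t,i}u_t^\top$ is a sum of martingale differences. Its second moment is at most $\epsilon^2Q$. Therefore
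$$2\epsilon\,\mathbb E\langle M,B'\rangle\le\frac{4\epsilon^2\|U\|\sqrt N}{q-1}\,Q\le Q,$$
and (C.2) proves the claim. ∎

### C.5 Proof of Theorem 2

It suffices to prove the lower bound for each of the four terms in (1.2), capped at $TN$. Each argument may use its own prior on $S$.

**The term $r^2d^{2p}/N$.** Proposition 9 gives
$$\mathcal R\gtrsim N\min\{T,T_0\}\gtrsim L^{-4p}\min\{TN,r^2d^{2p}/N\}.$$

**The term $Tr\sqrt N$.** Fix $S$, a task, and the history before it. A uniform vector on $\mathbb S(S)$ can be generated by applying a uniform rotation of $S$ to the index vector of Lemma 10, with $k=1$, $q=r-1$ and one task. Condition on the rotation and take $\epsilon^2=\min\{1,(r-2)/(4\sqrt N)\}$. The task has regret $\gtrsim\min\{N,r\sqrt N\}$. Now sum over the tasks.

**The term $Tr^p$.** Let $\tau^2=C_3L/r$ with $C_3$ large. If $\tau>1/2$, then $r^p\lesssim L^p$, and the previous bound suffices.

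Otherwise, fix $S$ and the past, and apply Lemma 7 with $\alpha=1$ and $N'=\min\{N,\lfloor\tau^{-2p}\rfloor\}$. With probability at least $1/2$, the first $N'$ rounds of the task are idle. Each task thus has regret $\gtrsim N'\gtrsim L^{-p}\min\{N,r^p\}$.

**The term $d\sqrt{rTN}$.** If $T<r$, then $T\le T_0$, and we already have $\mathcal R\gtrsim TN$. If $T\ge r>d/2$, this term is at most $2Tr\sqrt N$.

In the remaining case, use Lemma 10 with $k=r$ and $q=d-r$. The matrix $B$ that stacks $\sqrt{1-\epsilon^2}\,I_r$ on $\epsilon B'$ has orthonormal columns. With i.i.d. uniform $u_t$, the index vectors are therefore uniform on the unit sphere of its range.

Since $T\ge r$, we have $\|U\|\le C_4\sqrt{T/r}$ with probability at least $1/2$ [Ver18, Theorem 4.6.1]. Condition on such a $U$ and take
$$\epsilon^2=\min\Big\{1,\ \frac{d-r-1}{4C_4}\sqrt{\frac r{TN}}\Big\}.$$
Lemma 10 gives $\mathcal R\gtrsim\min\{TN,d\sqrt{rTN}\}$.

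The worst-case regret is at least the largest of these four bounds, and hence is $\gtrsim L^{-4p}\mathfrak R$. ∎
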